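# How Many Taylor Terms to Retain: Exact Efficiency of Locally Weighted Least Squares Derivative Estimation at High Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Difference-based derivative estimators reduce bias by retaining Taylor terms in a weighted least squares regression. We determine how far this device can go. The design is equidistant, the errors are Gaussian, and the criterion is the worst-case pointwise mean square error for the $l$th derivative over functions with a bounded $s$th derivative. The sample size tends to infinity first, and then $s\to\infty$ with $l$ fixed. We allow local polynomial fits with arbitrary nonrandom nonnegative weights. If the degree $p\ge s-1$ satisfies $s/p\to v$ and $\log p=o(s)$, the best minimax efficiency at an interior point tends to $\gamma(v)^{2l+1}$, where $\gamma(v)$ is the geometric mean of the interval $[1-v,1+v]$. The customary degree $s-1$ thus has efficiency $(2/e)^{2l+1}$, and full efficiency requires $p/s\to\infty$. At an endpoint, the best efficiency over all degrees and weights tends to $(0.9558\ldots)^{2l+1}$, and it is reached at $p\approx1.044s$. Equal weights attain both limits.

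**Keywords:** nonparametric derivative estimation, locally weighted least squares, bias-correction, minimax efficiency, boundary problem

## 1. Introduction

Derivatives of a regression function describe speed, acceleration and change of structure, and their estimators are especially sensitive to smoothing bias. Wang and Lin (2015) reduce this bias by regressing symmetric difference quotients on terms of a Taylor expansion. They choose the weights from variances alone, with no kernel. Appealing to the Weierstrass theorem, they suggest that bias can be corrected even when the corresponding derivatives do not exist. They also point to longer expansions as a way to improve their one-sided boundary estimator. This raises the question of how much can be gained by retaining more terms or by changing the weights.

Three lines of work bear on the question. In difference-based estimation, Charnigo et al. (2011) and De Brabanter et al. (2013) studied empirical derivatives. Dai et al. (2016) minimized the variance at a fixed level of bias reduction, and Wang et al. (2019) related difference regressions to local polynomial regression (LPR). In kernel theory, Gasser et al. (1985) optimized kernels with the minimal number of sign changes, while Fan et al. (1997) and Cheng et al. (1997) studied the minimax efficiency of LPR under a bound on the Taylor remainder. Under a bound on the derivative itself, Zhao (1997) and Gao (2018) found linear minimax estimators of the mean for $s=2$.

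The closest work is Armstrong and Kolesár (2020). They computed the efficiency of LPR for the mean when the degree may exceed $s-1$. For the kernels and small values of $s$ that they considered, degree $s-1$ was best.

For derivatives at high smoothness the conclusion is different. We prove lower bounds that hold simultaneously for all nonrandom nonnegative weights, and we match them with equal weights, which are the weights implicit in Wang and Lin's regressions. In the interior, degree $s-1$ has limiting efficiency 40% for the first derivative and 22% for the second. Retaining many more terms than the function has derivatives recovers the whole loss. At an endpoint the gain stops at $p\approx1.044s$, short of full efficiency. All these statements concern the limit $n\to\infty$ followed by $s\to\infty$. We also show that one additional term already helps in Wang and Lin's case $s=5$.

Section 2 describes the criterion and the estimators. Section 3 gives the results for interior and boundary points, and Section 4 discusses their scope. The proofs are in Appendices A–F.

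## 2. Motivation and Estimation Methodology

We first fix a criterion under which different degrees can be compared, and then place the difference regressions in a larger family.

### 2.1 Motivation

Consider the model
$$Y_j=m(x_j)+\epsilon_j,\qquad x_j=j/n,\quad 1\le j\le n,$$
with independent $N(0,\sigma^2)$ errors. Fix an integer $l\ge1$. The target is $m^{(l)}(x_{j_0})$, where either $x_{j_0}$ converges to a point of $(0,1)$ (the *interior* case) or $j_0=1$ (the *boundary* case).

For one fixed smooth $m$, an additional term removes the leading bias. Expansions at a fixed $m$ therefore cannot tell us when to stop, and we use the worst case instead. For an integer $s>l$, let $\Sigma_s$ consist of the functions whose $(s-1)$th derivative is Lipschitz with constant $L$. Define the normalized risk
$$R_n(\hat\theta)=L^{-\frac{4l+2}{2s+1}}\Big(\frac n{\sigma^2}\Big)^{\frac{2s-2l}{2s+1}}\sup_{m\in\Sigma_s}E\big[\hat\theta-m^{(l)}(x_{j_0})\big]^2 .$$
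For $l=1$ and $s=5$, this is the normalization of the constant $0.31$ in Corollary 4 of Wang and Lin (2015).

### 2.2 Estimation Methodology

Let $p\ge l$, and let $\omega_1,\dots,\omega_n$ be nonrandom nonnegative numbers, at least $p+1$ of them positive. The *weighted fit of degree $p$* estimates the target by $\hat P^{(l)}(x_{j_0})$, where
$$\hat P=\arg\min_{\deg P\le p}\ \sum_j\omega_j\{Y_j-P(x_j)\}^2 .$$
The weights may depend on $n,s,p,l,L,\sigma$ in any way. They need not be symmetric or come from a kernel. Put
$$M_s=\liminf_{n\to\infty}\ \inf_{\text{all estimators}}R_n,\qquad Q_{s,p}=\liminf_{n\to\infty}\ \inf_{\text{weighted fits of degree }p}R_n .$$
The best efficiency at degree $p$ is $\mathrm{eff}_{s,p}=M_s/Q_{s,p}$. Our results also hold with $\limsup$ in these definitions.

The *flat fit* puts weight one on $|j-j_0|\le k$ in the interior case and on $0\le j-j_0\le2k$ in the boundary case. All other weights are zero, and the weight at $j_0$ may also be set to zero. We write
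$$k=\big\lfloor h\,(\sigma^2/L^2)^{1/(2s+1)}n^{2s/(2s+1)}\big\rfloor .\tag{1}$$

With $q$ retained terms, Wang and Lin's first derivative regression minimizes
$$\sum_{j=1}^k\frac{j^2}{n^2}\Big\{\frac{Y_{j_0+j}-Y_{j_0-j}}{2j/n}-\sum_{r=0}^q\beta_r\frac{j^{2r}}{n^{2r}}\Big\}^2 .$$
Moving the weight inside the square shows that this is the odd part of the flat fit of degree $2q+2$. Likewise, their second derivative regression is the even part of the flat fit of degree $2q+3$ with $j_0$ omitted. They take $q=1$ and assume $s=5$ and $s=6$ respectively, so $p=s-1$ in both cases. Their one-sided estimator is also a flat fit.

## 3. Properties of the Weighted Fits

In this section $p$ depends on $s$, and limits without a subscript refer to $s\to\infty$. For $0\le v\le1$ let
$$\gamma(v)=\exp\Big\{\frac12\int_{-1}^1\log(1+vx)\,dx\Big\}.$$
This function decreases from $\gamma(0)=1$ to $\gamma(1)=2/e$. For $0<v<1$,
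$$\log\gamma(v)=\frac{\operatorname{artanh}v}{v}+\frac12\log(1-v^2)-1.\tag{2}$$
We also use the constants
$$c_l=\frac1{\pi(2l+1)},\qquad b_l=\frac1{(2l+1)(l!)^2}.$$

### 3.1 Asymptotic Results

**Theorem 1 (Risk of the Flat Fit)** *Assume that $p\ge s-1$, $\log p=o(s)$ and $s/p\to v\in[0,1]$. In (1) take*
$$h=(p+1)^{1-(2l+2)/s}\,\gamma\big(s/(p+1)\big).\tag{3}$$
*Then for the flat fit of degree $p$, $\limsup_nR_n$ tends to $c_l\gamma(v)^{-(2l+1)}$ in the interior case. In the boundary case with $v>0$, it is asymptotic to $b_l\{s/(2v\gamma(v))\}^{2l+1}$.*

The next theorem supplies the benchmark. Its counterparts for a square integrable $s$th derivative are the sharp inequalities of Taikov (1968) and Kalyabin (2004). The proof uses one-dimensional subproblems, as in Donoho (1994).

**Theorem 2 (Minimax Risk)** *In the interior case $M_s\to c_l$. In the boundary case $M_s\sim b_l(2s/\pi)^{2l+1}$.*

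Our first main result is that no choice of weights improves on Theorem 1 in the interior.

**Theorem 3 (Interior Lower Bound)** *Let $v\in[0,1]$ and assume that $\limsup p/s\le1/v$, with $1/0=\infty$. Then in the interior case*
$$\liminf Q_{s,p}\ge c_l\,\gamma(v)^{-(2l+1)} .$$

Combining the three theorems gives the exact efficiency.

**Corollary 4** *Under the assumptions on $p$ in Theorem 1, in the interior case,*
$$\mathrm{eff}_{s,p}\to\gamma(v)^{2l+1},$$
*and the flat fit attains this limit. The limit is one if and only if $p/s\to\infty$.*

| $\lim p/s$ | 1 | 1.5 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|
| $l=1$ | 0.398 | 0.771 | 0.873 | 0.969 | 1 |
| $l=2$ | 0.216 | 0.648 | 0.798 | 0.948 | 1 |

Table 1: The limiting interior efficiencies in Corollary 4.

### 3.2 Behavior at the Boundaries

By Theorem 2, the minimax risk for the first derivative is asymptotically $8s^3/\pi^2$ times larger at an endpoint than in the interior. No estimator avoids this part of the boundary problem. Weighted fits suffer a further loss, which no degree removes.

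Let $v_*=0.9575\ldots$ be the root in $(0,1)$ of $\operatorname{artanh}v=2v$, and put
$$\rho=\frac4\pi v_*\gamma(v_*)=\frac{4e}{\pi}v_*\sqrt{1-v_*^2}=0.9558\ldots$$

**Theorem 5 (Boundary Lower Bound)** *In the boundary case, the bound*
$$\liminf\frac{Q_{s,p}}{s^{2l+1}}\ge b_l\,\{2v\gamma(v)\}^{-(2l+1)}$$
*holds with $v=v_*$ for every sequence of degrees. It also holds for each $v\in(v_*,1]$ such that $\limsup p/s\le1/v$.*

Theorems 1, 2 and 5 give the following.

**Corollary 6** *In the boundary case, if $p\ge s-1$ and $s/p\to v\in[v_*,1]$, then $\mathrm{eff}_{s,p}\to\{4v\gamma(v)/\pi\}^{2l+1}$. Moreover,*
$$\sup_{p\ge l}\mathrm{eff}_{s,p}\to\rho^{2l+1},$$
*and the flat fit with $p\sim s/v_*$ and window (3) attains this limit.*

For the first derivative the limit is $0.873$. Appendix B constructs linear estimators with limiting efficiency one, so the loss is specific to polynomial fitting.

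### 3.3 The Choice of $p$ and $k$

For large $s$, one may take $p=s^2$ in the interior and $p=\lceil s/v_*\rceil$ at an endpoint, with $k$ given by (1) and (3). The benefit of a larger degree is already visible at $s=5$.

**Proposition 7** *Let $l=1$ and $s=5$, in the interior case. Add the regressor $j^4/n^4$ to Wang and Lin's first derivative regression, and take $h=5.4$ in (1). Then $\limsup_nR_n<0.25$.*

Thus their constant $0.31$ can be lowered by about one fifth, uniformly over $\Sigma_5$ and with no additional smoothness.

## 4. Discussion

At high smoothness, the results support two features of Wang and Lin's approach. Their variance-based weights attain the best efficiency available to polynomial fitting. Correcting for derivatives that need not exist is also useful, and in the interior it is necessary for full efficiency within this family. At an endpoint, longer expansions give only a limited gain.

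Apart from Proposition 7, the results are limits as $s\to\infty$, and we give no convergence rate. Table 1 should not be read as an approximation for small $s$. The lower bounds do not cover weights or degrees selected from the responses. Normality is used only for the lower bound in Theorem 2; Theorems 1, 3 and 5 and Proposition 7 need only centered uncorrelated errors with variance $\sigma^2$.

## Appendix A. Proof of Theorem 1

**Rescaling.** Put $\Omega=(nL^2/\sigma^2)^{1/(2s+1)}$, $\Delta=\Omega/n$ and
$$t_j=(j-j_0)\Delta,\qquad y_j=\Omega^sY_j/L,\qquad f(t)=\Omega^sm(x_{j_0}+t/\Omega)/L.$$
Then $y_j$ has mean $f(t_j)$ and variance $1/\Delta$. The risk $R_n$ is the maximal mean square error for $f^{(l)}(0)$ over the class $\mathcal F$ of functions whose $(s-1)$th derivative is 1-Lipschitz. As $n\to\infty$, the grid fills $I=\mathbb R$ in the interior case and $I=[0,\infty)$ in the boundary case. Unmarked norms are in $L^2(I)$.

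A linear estimator $\sum w_jy_j$ has $R_n=V+B^2$, where
$$V=\sum_jw_j^2/\Delta,\qquad B=\sup_{f\in\mathcal F}\Big|f^{(l)}(0)-\sum_jw_jf(t_j)\Big|.$$

**From kernels to estimators.** Let $K$ be a function on $I$ with finitely many smooth pieces, decaying exponentially together with its derivative. Suppose that $|f^{(l)}(0)-\int Kf|\le B_K$ on $\mathcal F$. Then $K$ is exact for polynomials of degree below $s$. Take
$$w_j=\Delta K(t_j)+\Delta P_n(t_j)1\{0\le t_j\le1\},$$
where the polynomial $P_n$ of degree below $s$ makes the discrete rule exact for the same polynomials. The discrete moments and Gram matrices converge, so $P_n\to0$.

By exactness, we may subtract from $f$ its Taylor polynomial of degree $s-1$. After this, $|f|+|f'|\le2(1+|t|)^s$, and the Riemann sums converge uniformly in $f$. Hence
$$V\to\|K\|^2,\qquad\limsup_nB\le B_K.\tag{4}$$
The same argument gives (4) for a flat fit of degree $p\ge s-1$, with $K$ the kernel of the continuous least squares fit. Indeed, on the window, $w_j/\Delta$ is a polynomial in $t_j$ whose coefficients converge to those of $K$.

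**Variance.** Let $\varphi_j$ be the orthonormal Legendre polynomials on $[-1,1]$. Put $x^\circ=0$ in the interior case and $x^\circ=-1$ in the boundary case. With $g(x)=f(h(x-x^\circ))$, the continuous fit is $h^{-l}\sum_{j\le p}\langle g,\varphi_j\rangle\varphi_j^{(l)}(x^\circ)$. Therefore
$$\|K\|^2=h^{-2l-1}\sum_{j\le p}\varphi_j^{(l)}(x^\circ)^2 .$$
We have $\varphi_j^{(l)}(0)=0$ for odd $j-l$. For even $j-l$,
$$\varphi_j^{(l)}(0)^2=(j+\tfrac12)\Big\{\frac{(j+l-1)!!}{(j-l)!!}\Big\}^2\sim\frac2\pi j^{2l}.$$
At the endpoint,
$$\varphi_j^{(l)}(-1)^2=(j+\tfrac12)\Big\{\frac{(j+l)!}{2^l\,l!\,(j-l)!}\Big\}^2.$$
Thus $\|K\|^2\sim c_l(p/h)^{2l+1}$ in the interior case and $\|K\|^2\sim b_l\{p^2/(2h)\}^{2l+1}$ in the boundary case. Since $h\sim p\gamma(v)$, these are the stated values.

**Bias.** We use an identity familiar from spectral approximation (see Schwab, 1998):
$$\int_{-1}^1(1-x^2)^sg^{(s)}(x)^2dx=\sum_{j\ge s}\frac{(j+s)!}{(j-s)!}\langle g,\varphi_j\rangle^2 .$$
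Apply the Cauchy–Schwarz inequality to the terms $j>p$ for polynomial $g$, and extend by density in the Sobolev space $W^{s,2}(-1,1)$. Since $|g^{(s)}|\le h^s$, we may take
$$B_K^2=2h^{2s-2l}\sum_{j>p}\varphi_j^{(l)}(x^\circ)^2\frac{(j-s)!}{(j+s)!}.$$
Markov's inequality for polynomials gives $\varphi_j^{(l)}(x^\circ)^2\le2j^{4l+1}$. For $j>p$,
$$\frac{(j+s)!}{(j-s)!}\ge\exp\int_{-s}^s\log(j+x)\,dx\ge\big\{j\,\gamma\big(s/(p+1)\big)\big\}^{2s}.$$
If $s\ge2l+2$, then $\sum_{j>p}j^{4l+1-2s}\le2(p+1)^{4l+2-2s}$. Substituting (3) yields $B_K^2\le8h^{-2l}(p+1)^{-2}\to0$. ∎

## Appendix B. Proof of Theorem 2

Let $f,f'\in L^2(I)$ and $\|f^{(s)}\|_\infty\le\eta$. In the submodel $\{\theta f:|\theta|\le1/\eta\}$, the Fisher information is $\Delta\sum f(t_j)^2\to\|f\|^2$. The prior density $\eta\cos^2(\pi\eta\theta/2)$ has information $\pi^2\eta^2$. By the van Trees inequality (Gill and Levit, 1995), the Bayes risk for $\theta$ is at least the reciprocal of the sum of the two informations. Hence
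$$M_s\ge\frac{f^{(l)}(0)^2}{\|f\|^2+\pi^2\eta^2}.\tag{5}$$

**Interior case.** Take $f(t)=(2\pi)^{-1}\int_{-1}^1(-i\xi)^le^{i\xi t}d\xi$. Then $f^{(l)}(0)=\|f\|^2=c_l$, and we may take $\eta=1/(\pi s)$. So $\liminf M_s\ge c_l$. Theorem 1 with $p=s^2$ gives the reverse bound.

**Boundary case.** Let $\lambda_j=\exp\{i\pi(2j-s-1)/(2s)\}$ for $1\le j\le s$, and form the Butterworth (1930) polynomial
$$\Lambda(z)=\prod_{j=1}^s(z+\lambda_j)=\sum_{j=0}^sa_jz^{s-j}.$$
We have
$$\operatorname{Re}\lambda_j\ge1/s,\qquad\lambda_j^{2s}=(-1)^{s+1},\qquad|\Lambda(i\xi)|^2=1+\xi^{2s}.$$
Also $a_1=1/\sin(\pi/2s)\sim2s/\pi$. Every power sum of the $\lambda_j$ is $O(s)$, so Newton's identities give $a_j\sim a_1^j/j!$ for fixed $j$.

Define $G$ and $K$ on $[0,\infty)$ by their Laplace transforms:
$$\mathcal LG(z)=(-1)^{s+l}\frac{\sum_{j\le l}a_jz^{l-j}}{\Lambda(z)},\qquad\mathcal LK(z)=(-z)^l\frac{\sum_{j>l}a_jz^{s-j}}{\Lambda(z)}.$$
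Both functions are real, and both are linear combinations of the $e^{-\lambda_jt}$. Since $(-z)^l=\mathcal LK+(-z)^s\mathcal LG$, uniqueness of Laplace transforms gives
$$f^{(l)}(0)=\int_0^\infty Kf+\int_0^\infty Gf^{(s)}\tag{6}$$
for smooth compactly supported $f$. Truncation and mollification extend (6) to every $f$ with bounded $s$th derivative.

By (6), $K=(-1)^{s+1}G^{(s)}$ on $(0,\infty)$, and hence $K^{(s)}=G$. Taking $f=K$ in (6) gives
$$N:=K^{(l)}(0)=\|K\|^2+\|G\|^2 .$$
Expanding $\mathcal LK$ at infinity shows that $(-1)^lN$ is the coefficient of $x^{2l+1}$ in $\sum_{j>l}a_jx^j\big/\sum_ja_jx^j$. Therefore
$$\frac N{a_1^{2l+1}}\to(-1)^l\sum_{r=0}^l\frac{(-1)^r}{r!\,(2l+1-r)!}=\frac{\binom{2l}{l}}{(2l+1)!}=b_l .$$

On the imaginary axis, $|\Lambda'/\Lambda|\le s^2$. So for $s\ge l+2$, both $\mathcal LG(i\xi)$ and its derivative are bounded by $s^{O(1)}/(1+\xi^2)$. Fourier inversion and Plancherel's theorem show that $\|G\|_\infty$ and $\|(1+t)G\|$ are at most $s^{O(1)}$. The same then holds for $\|G\|_1$.

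Fix $a>1$. The kernel $a^{l+1}K(at)$ has squared norm at most $a^{2l+1}N$, and by (6) its bias is at most $a^{l-s}\|G\|_1\to0$. By (4), $M_s\le a^{2l+1}N+o(1)$.

Next fix $0<a<1$, and apply (5) to $f(t)=K(at)$ with $\eta=a^s\|G\|_\infty\to0$. This gives $M_s\ge(1-o(1))a^{2l+1}N$. Let $a\to1$ in both bounds. ∎

## Appendix C. Three Lemmas for the Lower Bounds

We study the error of a weighted fit on the test functions $t\mapsto1/(z-t)$. Small bias forces this error to decay far from the design. Small variance limits its decay near the target. The sign pattern of a weighted fit links the two scales.

Put $d=1$ in the interior case and $d=2$ in the boundary case. Let $\mathbb H$ be the open upper half-plane, and set
$$\mathcal V_1(a)=c_la^{2l+1},\qquad\mathcal V_2(a)=b_l(a^2/4)^{2l+1}.$$
For $\operatorname{Im}\zeta\ge1$,
$$\inf_{t\in I}|\zeta^d-t|\ge1,\qquad\int_I\frac{dt}{|\zeta^d-t|^2}\le\pi.\tag{7}$$
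This is immediate for $d=1$. For $d=2$, assume by symmetry that $\operatorname{Re}\zeta\ge0$, substitute $t=x^2$, and use $|\zeta+x|^2\ge1+x^2\ge2x$.

We also use a consequence of the Herglotz representation: if $U$ is nonnegative and harmonic in $\mathbb H$, then $U(iy)/y$ is nonincreasing in $y$.

**Lemma 8** *Let $w_j$ be the coefficients of a weighted fit of degree $p$ at distinct points $t_j\in I$, with target $f^{(l)}(0)$. Put*
$$C(z)=\frac{l!}{z^{l+1}}-\sum_j\frac{w_j}{z-t_j}.$$
*Then $C=S\,\Pi/T$, where $S$ and $T$ are nonzero polynomials with $\deg S\le l+1$ and $\deg T\le p+l+3$. All zeros of $T$ lie in $I$. The factor $\Pi$ is analytic and nonzero off $I$, and has a continuous argument in $(-\pi,\pi)$.*

**Proof** By the normal equations, $w_j=\omega_jP(t_j)$ for a polynomial $P$ of degree at most $p$. So the nonzero $w_j$ change sign at most $p$ times. The fit is exact for polynomials of degree $p$, so $C(z)=O(|z|^{-p-2})$ at infinity.

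Let $\tau_1<\dots<\tau_N$ be the nonzero points $t_j$ with $w_j\ne0$. Over the denominator $z^{l+1}\prod(z-\tau_j)$, the numerator of $C$ has degree at most $N+l-p-1$. It is nonzero because $C$ has a pole at 0.

Let $J$ index the gaps $(\tau_j,\tau_{j+1})$ that do not contain 0 and whose endpoints have coefficients of equal sign. Then $|J|\ge N-p-2$. In each such gap, $C$ runs between opposite infinities and so has a zero $\tau_j'$. Set
$$\Pi(z)=\prod_{j\in J}\frac{z-\tau'_j}{z-\tau_j}=\exp\sum_{j\in J}\int_{\tau_j}^{\tau'_j}\frac{dt}{t-z}.$$
The intervals are disjoint, so the exponent has imaginary part in $(-\pi,\pi)$. The remaining factors have the stated degrees. ∎

**Lemma 9** *Let $K\in L^2(I)$ be real, and put $C_K(z)=l!\,z^{-l-1}-\int_IK(t)(z-t)^{-1}dt$. If $a>0$ and $C_K((iy)^d)=O(e^{-ay})$ as $y\to\infty$, then $\|K\|^2\ge\mathcal V_d(a)$.*

**Proof** By (7), $C_K(\zeta^d)$ is bounded on $\operatorname{Im}\zeta\ge1$. Apply the Phragmén–Lindelöf principle to $e^{-ia\zeta}C_K(\zeta^d)$ in the two quadrants of this half-plane. It gives $C_K(\zeta^d)=O(e^{-a\operatorname{Im}\zeta})$ throughout the half-plane.

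Let $f$ be entire with
$$|f(\zeta^d)|\le\text{const}\cdot(1+|\zeta|)^{-4}e^{a|\operatorname{Im}\zeta|}.\tag{8}$$
By Cauchy's formula and Fubini's theorem,
$$f^{(l)}(0)-\int_IKf=\frac1{2\pi i}\int_\Gamma C_K(z)f(z)\,dz,$$
where $\Gamma$ is the boundary of $\{\zeta^d:|\operatorname{Im}\zeta|<1\}$. In the variable $\zeta$, the contour is the line $\operatorname{Im}\zeta=1$, together with its mirror image when $d=1$. Beyond each line the integrand is analytic and $O(|\zeta|^{-3})$, so the integral vanishes. Thus $|f^{(l)}(0)|\le\|K\|\|f\|$.

For $d=1$, take $f(t)=\int g(\xi)e^{i\xi t}d\xi$ with $g\in C_c^\infty(-a,a)$. Then (8) holds, $\|f\|^2=2\pi\|g\|^2$, and $f^{(l)}(0)=\int(i\xi)^lg$.

For $d=2$, take $f(t)=\int g(\xi)J_0(2\sqrt{\xi t})\,d\xi$ with $g\in C_c^\infty(0,a^2/4)$. The Bessel function satisfies $|J_0(z)|\le e^{|\operatorname{Im}z|}$ and
$$\partial_\xi\,\xi\,\partial_\xi J_0(2\sqrt{\xi t})=-tJ_0(2\sqrt{\xi t}),$$
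so integration by parts gives (8). This Hankel transform is an isometry of $L^2(0,\infty)$, and $f^{(l)}(0)=\int(-\xi)^lg/l!$.

In both cases the supremum of $|f^{(l)}(0)|^2/\|f\|^2$ over $g$ is $\mathcal V_d(a)$. ∎

**Lemma 10** *Suppose that $Q_{s,p}/s^{(d-1)(2l+1)}\to R<\infty$ along a sequence $s\to\infty$. Then there is a positive harmonic function $u$ on $\mathbb H$ with the following properties.*

*(a) $u(\zeta)\ge\log(e|\operatorname{Im}(\zeta^d)|)$ on $\mathbb H$.*

*(b) $D=\lim_{y\downarrow0}u(iy)/y$ is finite, and $R\ge\mathcal V_d(D)$.*

*(c) Along a subsequence, $u$ is the locally uniform limit of $\kappa_s+\int\log|\zeta^d-t|\,d\mu_s(t)$. Here $\kappa_s$ is a constant and $\mu_s$ is a positive measure on $I$ of mass at most $(p+l+3)/s$.*

**Proof** For each $s$, choose $n$ and a weighted fit with $R_n\le Q_{s,p}+1/s$, taking $n$ so large that $s\Delta\to0$. Rescale by
$$\tilde t_j=s^{d-1}t_j,\qquad\tilde\Delta=s^{d-1}\Delta,\qquad\tilde w_j=s^{-(d-1)l}w_j.$$
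The $\tilde w_j$ are the coefficients of a weighted fit at the points $\tilde t_j$. Let $C_s=S\Pi/T$ be the associated function in Lemma 8.

The step function equal to $\tilde w_j/\tilde\Delta$ on $[\tilde t_j,\tilde t_j+\tilde\Delta)$ has squared norm $V/s^{(d-1)(2l+1)}\le R+o(1)$. Along a subsequence it converges weakly to some $K$ with $\|K\|^2\le R$. Step approximations of $1/(z-t)$ converge in $L^2(I)$, so $C_s\to C_K$ pointwise off $I$.

Put $\Phi_s(\zeta)=C_s((\zeta+i)^d)$. The integrand in (7) is unimodal and at most one, so its Riemann sums are at most $\pi+\tilde\Delta$. By the Cauchy–Schwarz inequality, $|\Phi_s|\le A$ on $\overline{\mathbb H}$, with $A$ independent of $s$.

By Lemma 8, $\Phi_s$ has at most $l+1$ zeros $\alpha$ in $\mathbb H$. Let $\mathcal B_s(\zeta)=\prod_\alpha(\zeta-\alpha)/(\zeta-\bar\alpha)$. By the maximum principle,
$$U_s=-\log\frac{|\Phi_s|}{A|\mathcal B_s|}$$
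is nonnegative and harmonic in $\mathbb H$. Set $u_s(\zeta)=U_s(s\zeta)/s$.

*Proof of (b).* Fix $y,\eta>0$. Once $s\eta\ge y$, the monotonicity of $U_s(iy)/y$ gives
$$|\Phi_s(iy)|\le Ae^{-U_s(iy)}\le A\exp\{-y\,u_s(i\eta)/\eta\}.$$
Let $s\to\infty$ and apply Lemma 9. We obtain $R\ge\mathcal V_d(a)$ whenever $0<a<\limsup u_s(i\eta)/\eta$. In particular, $u_s(i)$ is bounded. By Harnack's inequality, a subsequence of $u_s$ converges locally uniformly to a nonnegative harmonic function $u$. Then $R\ge\mathcal V_d(u(i\eta)/\eta)$ for every $\eta$. Let $\eta\downarrow0$.

*Proof of (a).* Apply the definition of $B$ to $t\mapsto(z-s^{d-1}t)^{-1}$. Complex test functions are allowed, since we may rotate and take real parts. This gives
$$|C_s(z)|\le B\,s!\,s^{(d-1)s}|\operatorname{Im}z|^{-s-1}.$$
Take $z=(s\zeta+i)^d$, where $\operatorname{Im}(\zeta^d)\ne0$. Since $B\le s^{O(1)}$, Stirling's formula yields
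$$\liminf\{-s^{-1}\log|\Phi_s(s\zeta)|\}\ge\log(e|\operatorname{Im}(\zeta^d)|).$$
Pass to a subsequence along which the points $\alpha/s$ converge on the Riemann sphere. Each factor of $\mathcal B_s(s\zeta)$ has modulus at least
$$\frac{|\zeta-\alpha/s|}{|\zeta-\alpha/s|+2\operatorname{Im}\zeta}.$$
Hence $s^{-1}\log|\mathcal B_s(s\zeta)|\to0$ outside a set of at most $l+1$ points. This proves (a) outside that set, and continuity proves it everywhere. In particular $u\not\equiv0$, so $u>0$.

*Proof of (c).* The function $S((\zeta+i)^d)/\mathcal B_s(\zeta)$ is a polynomial of degree at most $2l+2$ with no zeros in $\mathbb H$. Its product with $\Pi((\zeta+i)^d)$ therefore has an argument of oscillation at most $(2l+4)\pi$. This remains true when $\zeta$ is replaced by $s\zeta$. By the interior gradient estimate for harmonic functions, the logarithm of the modulus of the rescaled product has locally bounded gradient, uniformly in $s$. Consequently
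$$u_s(\zeta)=\text{const}_s+s^{-1}\log|T((s\zeta+i)^d)|+o(1)$$
locally uniformly. Let $\mu_s$ put mass $1/s$ at $\tau/s^d$ for each zero $\tau$ of $T$, counted with multiplicity. Replacing $\zeta$ by $\zeta-i/s$ gives (c). ∎

## Appendix D. Proof of Theorem 3

We may assume that the lower limit is finite. Apply Lemma 10 with $d=1$ along a sequence attaining it. It suffices to prove $D\ge1/\gamma(v)$.

If $v=0$, then $D\ge u(i)\ge1$ by (a). Now let $v>0$. The harmonic conjugate $\int\arg(\zeta-t)\,d\mu_s(t)$ has oscillation at most $\pi\mu_s(\mathbb R)$. By (c), $u$ has a harmonic conjugate of oscillation at most $\pi/v$. Since $u$ is nonconstant, there is an analytic function $\vartheta=\alpha+i\beta$ on $\mathbb H$ with $|\alpha|<\pi/2$ and $\beta=vu$.

The function $\sin\vartheta$ maps $\mathbb H$ into itself. Moreover,
$$\operatorname{Im}\sin\vartheta=\cos\alpha\sinh\beta,\qquad|\cos\vartheta|\ge\cos\alpha\cosh\beta.$$
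The Schwarz–Pick inequality therefore gives
$$|\vartheta'(\zeta)|\coth\beta(\zeta)\le\frac{|(\sin\vartheta)'(\zeta)|}{\operatorname{Im}\sin\vartheta(\zeta)}\le\frac1{\operatorname{Im}\zeta}.$$
Hence $\sinh(vu(iy))/y$ is nonincreasing in $y$. Its limit at zero is $vD$. By (a),
$$D\ge\frac{\sinh\{v\log(ey)\}}{vy}\qquad\text{for all }y>0 .$$
If $v<1$, choose $y$ with $v\log(ey)=\operatorname{artanh}v$. By (2), the right side is then $1/\gamma(v)$. If $v=1$, let $y\to\infty$ to obtain $D\ge e/2$. ∎

## Appendix E. Proof of Theorem 5

Apply Lemma 10 with $d=2$ in the same way. It suffices to prove
$$D^2\ge\frac2{v\gamma(v)}.\tag{9}$$
Define $W$ on $\mathbb C\setminus[0,\infty)$ by $W(\zeta^2)=u(\zeta)$.

**Step 1: $W$ is a logarithmic potential.** Differentiating the convergence in (c) at $z=-1$ shows that the measures $d\mu_s/(1+t)$ have bounded mass. Along a subsequence they converge weakly on $[0,\infty]$. Write the limit as $d\mu/(1+t)$ on $[0,\infty)$ plus an atom $\beta\ge0$ at infinity.

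For $z\notin[0,\infty)$, the function $(1+t)\log\{|t-z|/(1+t)\}$ is continuous on $[0,\infty]$, with value $-1-\operatorname{Re}z$ at infinity. Hence
$$W(z)=W(-1)-\beta(1+\operatorname{Re}z)+\int\log\frac{|t-z|}{1+t}\,d\mu(t).\tag{10}$$
The integral is at most $\int\log\{1+|z|/(1+t)\}\,d\mu$, which is $o(|z|)$ by dominated convergence. Since $W(x+i)\ge0$ as $x\to\infty$, we must have $\beta=0$.

Use (10) to define $W$ on $[0,\infty)$ as well. By monotone convergence, $W(x)=\lim_{y\downarrow0}W(x+iy)\ge0$ there. If $v>v_*$, the assumption on $p$ also gives $\mu([0,\infty))\le1/v$.

**Step 2: sweeping onto a window.** This step is the classical balayage onto an interval (see Saff and Totik, 1997), which we write out. Put $h=\gamma(v)/v$ and
$$z(w)=\frac{h(1+w)^2}{2w},\qquad0<|w|\le1.$$
This maps the punctured open disc onto $\mathbb C\setminus[0,2h]$, and $z(e^{i\theta})=h(1+\cos\theta)$.

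For $t>2h$, let $a=a(t)\in(0,1)$ solve $z(a)=t$. For $0\le t\le2h$, put $a(t)=1$. Define
$$g(w,t)=\log\Big|\frac{1-aw}{w-a}\Big|,\qquad\delta(t)=\frac{1-a}{1+a}.$$
Both vanish for $t\le2h$. The factorization
$$z(w)-z(w')=\frac{h(w-w')(ww'-1)}{2ww'}$$
shows that $\log|z(w)-t|+\log|w|+g(w,t)$ is the Poisson integral of $\log|z(e^{i\theta})-t|$. Subtract $\log(1+t)$ and integrate against $\mu$. Fubini's theorem applies because the logarithmic singularities are uniformly integrable for bounded $t$, and the integrand is $O(1/t)$ for large $t$. We obtain
$$W(z(w))=\int_{-\pi}^{\pi}\frac{1-|w|^2}{|e^{i\theta}-w|^2}W_0(\theta)\frac{d\theta}{2\pi}+\int\Big\{\log\frac1{|w|}-g(w,t)\Big\}d\mu(t),\tag{11}$$
where $W_0(\theta)=W(h+h\cos\theta)$ is even and nonnegative.

We evaluate (11) at two places. First take $w=-r$ with $0<r<1$. Both integrands are then nonnegative. Divide by $1-r$ and let $r\uparrow1$. Since $\sqrt{-z(-r)}\sim(1-r)\sqrt{h/2}$, Fatou's lemma gives
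$$D\sqrt{h/2}\ \ge\int_{-\pi}^\pi\frac{W_0(\theta)}{1+\cos\theta}\frac{d\theta}{2\pi}+\int(1-\delta)\,d\mu.\tag{12}$$

Next take $w=i\sqrt{(1-v)/(1+v)}$, assuming for now that $v<1$. The point $z_0=z(w)$ has $|\operatorname{Im}z_0|=hv/\sqrt{1-v^2}$. Averaging the Poisson kernel over $\pm\theta$ turns (11) into
$$W(z_0)=\int_{-\pi}^\pi\frac{v\,W_0(\theta)}{1-(1-v^2)\sin^2\theta}\frac{d\theta}{2\pi}+\int\Big\{\operatorname{artanh}v-\operatorname{artanh}\frac{2v\delta}{1+\delta^2}\Big\}d\mu.\tag{13}$$

**Step 3: comparing the integrands.** Since $v\ge v_*$, we have $v^2>3/4$ and $\operatorname{artanh}v\ge2v$. The first fact gives $2(1-v^2)(1+\cos\theta)\le1$. Multiplying by $1-\cos\theta$ and rearranging,
$$\frac v{1-(1-v^2)\sin^2\theta}\le\frac{2v}{1+\cos\theta}.$$
Now let $\phi(\delta)=\operatorname{artanh}\{2v\delta/(1+\delta^2)\}-2v\delta$. Then $\phi(0)=0$, $\phi(1)\ge0$, and
$$\phi'(\delta)=\frac{2v\delta^2(4v^2-3-\delta^2)}{(1+\delta^2)^2-4v^2\delta^2}.$$
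So $\phi$ first increases and then decreases, and therefore $\phi\ge0$ on $[0,1]$. The second integrand in (13) is thus at most $2v(1-\delta)+(\operatorname{artanh}v-2v)$.

If $v=v_*$, the last term vanishes, whatever the mass of $\mu$. If $v>v_*$, that mass is at most $1/v$. In either case, (12) and (13) give
$$W(z_0)\le2vD\sqrt{h/2}+\frac{\operatorname{artanh}v}v-2 .$$
On the other hand, Lemma 10(a) and (2) give
$$W(z_0)\ge\log\frac{e\gamma(v)}{\sqrt{1-v^2}}=\frac{\operatorname{artanh}v}v .$$
Hence $vD\sqrt{h/2}\ge1$, which is (9).

Finally, if $v=1$, the assumption on $p$ holds for every smaller $v$. The result follows by letting $v\uparrow1$. ∎

## Appendix F. Proof of Proposition 7

The estimator is the flat fit of degree 6. For $h=1$, its continuous kernel is
$$K(t)=\tfrac{105}{128}(35t-126t^3+99t^5),\qquad|t|\le1,$$
and $\|K\|^2=3675/128$. Taylor's formula gives $\int Kf-f'(0)=\int_{-1}^1G(|t|)f^{(5)}(t)\,dt$, where
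$$G(t)=\frac1{24}\int_t^1(x-t)^4K(x)\,dx=-\frac{35}{2048}H'(t),$$
$$H(t)=\frac t{30}-\frac{t^3}2+\frac{128t^4}{105}-t^5+\frac{t^7}3-\frac{t^9}{10}+\frac{t^{11}}{70}.$$

The coefficients of $H'$ change sign six times, and $H'$ has a zero of order five at 1. By Descartes' rule of signs it has at most one other positive zero. Since $H'(0.22)>0>H'(0.23)$, there is such a zero in $[0.22,0.23]$. The function $H$ is concave on that interval, so
$$\max_{[0,1]}H\le H(0.22)+0.01H'(0.22)<0.00438 .$$
Since $H(0)=H(1)=0$,
$$\int_{-1}^1|G(|t|)|\,dt=\frac{35}{512}\max_{[0,1]}H<3\times10^{-4}.$$
Rescaling to $h=5.4$ and using (4),
$$\limsup_nR_n\le\frac{3675}{128h^3}+9\times10^{-8}h^8<0.248.\qquad∎$$
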